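# The Size of the Focal Elements Induced by Partially Known Probabilities

Claude

*Autonomous unpublished manuscript*

### Abstract:

Smets (1994) derives a belief function on a finite frame from the knowledge that the chances belong to a set $\mathcal P$. We study this construction, extended beyond three outcomes by Dempster's simplex model. Let $t_k$ be the mass it gives to sets with more than $k$ elements. We prove that $t_1\ge t_2^{1/2}\ge t_3^{1/3}\ge\cdots$ for every $\mathcal P$. We construct examples showing that, up to limits, this is the only constraint on the $t_k$ when the frame may be arbitrarily large. For convex $\mathcal P$ the sequence is moreover log-concave. For three outcomes we determine its exact range.

## 1. INTRODUCTION.

1) An agent, called You, knows that a chance set-up follows some probability function in a set $\mathcal P$. Smets (1994) turns this knowledge into a belief function about the next outcome. With two outcomes, the induced belief equals the lower probability of $\mathcal P$, so every belief function can be obtained. With three, he shows that the two may differ, even when the lower probability is itself a belief function. One might still hope to obtain any desired belief by choosing another set $\mathcal P$.

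Consider an urn with balls of three colours. A witness whom You trust with degree .5 reports its composition. The usual discounting of this report puts half of the mass on single colours and half on the whole frame. Can some set of compositions induce the same belief?

It cannot. If half of the induced mass is on single colours, at most $1/6$ is on the whole frame. With ten colours, at most $2^{-9}$ is. The rest is forced onto sets of intermediate size. This paper determines how much mass is forced there.

2) Let $\Omega=\{1,\dots,n\}$ with $n\ge2$. Let $m$, $bel$ and $pl$ be the mass, belief and plausibility functions induced by a non-empty set $\mathcal P$, as defined in section 2. Put
$$t_k=\sum_{|A|>k}m(A).$$
Thus $t_0=1$, and $t_k=0$ for $k\ge n$. We prove the following.

- For every $\mathcal P$, the sequence $t_k^{1/k}$ is non-increasing (Theorem 1).
- A law on the positive integers is a limit of induced size distributions, with $n$ allowed to grow, if and only if its tails satisfy this condition (Theorem 2).
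- For convex $\mathcal P$, one also has $t_k^2\ge t_{k-1}t_{k+1}$ (Theorem 3). From four outcomes on, this can fail without convexity.
- For each $n$, the sum of the beliefs of the singletons gives a sharp upper bound on the sum of their plausibilities. For $n=3$, the possible pairs $(t_1,t_2)\in[0,1]^2$ are exactly those with $t_2\le t_1^2/(2-t_1)$ (Theorem 4).

3) The construction uses the simplex model of Dempster (1966), which is equivalent to Gumbel-max sampling (Jacob et al. 2021). The closest earlier results concern $1-t_1$, the probability that all members of $\mathcal P$ select the same outcome. Angel and Spinka (2019) bound it in their work on couplings. Dombry, Ribatet and Stoev (2015, Example 2) compute it as the concurrence probability of a max-linear model. To our knowledge, the relations between the different $t_k$ are new. In the language of couplings, Theorem 1 implies that if a family of Gumbel-max samples all agree with probability $b$, then they take more than $k$ values with probability at most $(1-b)^k$.

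The condition on $t_k^{1/k}$ is known in reliability theory as increasing failure rate average (Esary, Marshall and Proschan 1973). Ross, Shahshahani and Weiss (1980) prove a property of this kind for the number of failed components in a monotone system with exchangeable lifetimes. Here the outcomes need not be exchangeable. Our proof instead expresses the $t_k$ as limits of rescaled $h$-numbers of shellable complexes, and then applies the theorem of Macaulay and Stanley.

## 2. THE INDUCED BELIEF FUNCTION.

Let $\mathbb P_\Omega$ be the simplex of probability functions $P=(p_1,\dots,p_n)$. For $x\in(0,\infty)^n$, define
$$\Gamma(x)=\{\,i:\ \text{for some }P\in\mathcal P,\ \ p_i/x_i\ge p_j/x_j\ \text{for all }j\,\}. \tag{2.1}$$
The induced mass $m(A)$ is the probability that $\Gamma(q)=A$ when $q$ is uniform on $\mathbb P_\Omega$.

For $n=2$ and $n=3$, this is Smets' solution after conditioning on $\mathcal P$ and marginalizing on $\Omega$ (see his equation (4.2)). He does not write out the case $n>3$, where we take (2.1) as the definition.

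Since $\Gamma$ is invariant under scaling, we may replace $q$ by a vector $\xi$ of independent exponential variables of mean 1. Writing $\Gamma=\Gamma(\xi)$, we have $t_k=\Pr(|\Gamma|>k)$.

**Lemma 1:** The masses are well defined and depend continuously on $\mathcal P$ in the Hausdorff distance.

*Proof.* Put
$$\Psi_i(x)=\sup_{P\in\mathcal P}\Big(p_i/x_i-\max_{j\ne i}p_j/x_j\Big).$$
This is continuous in $x$ and in $\mathcal P$. We have $i\in\Gamma(x)$ if $\Psi_i(x)>0$, and $i\notin\Gamma(x)$ if $\Psi_i(x)<0$.

If $\Psi_i(x)=0$, the supremum is attained on the closure of $\mathcal P$ at a point with $p_i>0$. Any decrease of $x_i$ then makes $\Psi_i$ positive. So, given the other coordinates, at most one value of $x_i$ is a zero, and $\Pr(\Psi_i(\xi)=0)=0$. Measurability follows, and continuity follows by dominated convergence. ∎

Call $\mathcal P$ *regular* if it is compact and all its members are strictly positive. Every set is a limit of finite regular sets. Every convex set is a limit of convex regular sets, obtained by shrinking its closure towards the uniform distribution. It is therefore enough to prove our inequalities for such sets.

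For regular $\mathcal P$ and $x\in[0,\infty)^n$, define
$$\lambda_P(x)=\min_i \frac{x_i}{p_i},\qquad \pi_j(x)=\max_{P\in\mathcal P}\lambda_P(x)\,p_j,\qquad V(x)=\sum_j\pi_j(x).$$
These functions are continuous, non-decreasing and homogeneous of degree 1. We have $\pi(x)\le x$. For positive $x$, the outcome $j$ belongs to $\Gamma(x)$ exactly when $\pi_j(x)=x_j$.

The next lemma is of the same type as the Gamma identities of Møller and Zuyev (1996) and the conic Steiner formula of McCoy and Tropp (2014).

**Lemma 2:** If $\mathcal P$ is regular, then $V(\xi)$ has no atoms, and for $s>0$,
$$\Pr(V(\xi)\ge s)=e^{-s}\sum_{k=0}^{n-1}t_k\frac{s^k}{k!}. \tag{2.2}$$

*Proof.* Fix a non-empty $A\subseteq\Omega$. For $y\in(0,\infty)^A$ and $j\in\Omega$, put
$$\pi^A_j(y)=\max_{P\in\mathcal P}\ p_j\min_{i\in A}\frac{y_i}{p_i},\qquad V^A(y)=\sum_{j\in\Omega}\pi_j^A(y).$$
Let $D$ be the cone of those $y$ with $\pi_i^A(y)=y_i$ for all $i\in A$.

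The inclusion $\Gamma(x)\subseteq A$ holds exactly when $x_j>\pi^A_j(x_A)$ for all $j\notin A$. In that case $\pi(x)=\pi^A(x_A)$, and $\Gamma(x)=A$ exactly when $x_A\in D$. Integrating over the coordinates outside $A$ gives
$$\Pr(\Gamma=A,\ V(\xi)\ge s)=\int_{D\cap\{V^A\ge s\}}e^{-V^A(y)}\,dy .$$
By homogeneity, $D\cap\{V^A\le v\}$ has volume $c\,v^{|A|}$. The constant $c$ is finite because $V^A(y)\ge\sum_i y_i$ on $D$. Hence, if $m(A)>0$, the law of $V(\xi)$ given $\Gamma=A$ is Gamma with shape $|A|$. Its tail is $e^{-s}\sum_{k<|A|}s^k/k!$. Summing over $A$ gives (2.2). ∎

## 3. THE CASE WHERE $\mathcal P$ IS ARBITRARY.

**Theorem 1:** For every non-empty $\mathcal P\subseteq\mathbb P_\Omega$ and every $k\ge1$,
$$t_{k+1}^{1/(k+1)}\le t_k^{1/k}. \tag{3.1}$$
Equivalently, for every $k\ge2$,
$$\sum_{|A|=k}m(A)\ \ge\ t_k^{\,1-1/k}-t_k. \tag{3.2}$$

We use the fact that the $h$-vector of a pure shellable complex satisfies Macaulay's growth bound (Macaulay 1927; Stanley 1996, sections II.2, II.3 and III.2). We need only the following form.

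**Macaulay–Stanley theorem:** Let $F_1,\dots,F_J$ be distinct finite sets of equal cardinality. Suppose there are sets $R_\nu\subseteq F_\nu$ such that, for every $\sigma\subseteq F_\nu$,
$$\sigma\text{ lies in none of }F_1,\dots,F_{\nu-1}\iff R_\nu\subseteq\sigma. \tag{3.3}$$
Let $h_k$ be the number of $\nu$ with $|R_\nu|=k$. Then for all integers $k,v\ge1$,
$$h_k\le\binom{v+k-1}{k}\quad\Longrightarrow\quad h_{k+1}\le\binom{v+k}{k+1}.$$

Taking $v=\lfloor(k!\,h_k)^{1/k}\rfloor+1$ gives
$$\big((k+1)!\,h_{k+1}\big)^{1/(k+1)}\le (k!\,h_k)^{1/k}+k+1. \tag{3.4}$$

*Proof of Theorem 1.* By Lemma 1, we may assume that $\mathcal P$ is finite and regular. For each integer $N\ge1$ we build a family satisfying (3.3), in such a way that $k!\,h_k/N^k\to t_k$. The complex involved is the dual complex of a greedoid, and such complexes are shellable by Björner, Korte and Lovász (1985). We give the shelling directly, since we need the sets $R_\nu$.

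*Step 1: a finite test.* For each $P\in\mathcal P$, list all pairs $(i,l)$ with $i\in\Omega$ and $l\in\{1,2,\dots\}$ by increasing $l/p_i$, breaking ties by $i$.

Given $x\in\{0,1,\dots,\infty\}^n$, call $(i,l)$ *allowed* if $l\le x_i$. Take from each list its longest initial segment of allowed pairs, and let $L(x)$ be the union of these segments. This set grows with $x$.

The following procedure tests whether $|L(x)|\ge N$. Read the lists in a fixed order. In each list, *accept* the pairs as long as they are allowed, *refuse* the first that is not, and pass to the next list. Stop with success as soon as $N$ distinct pairs have been accepted. Stop with failure if no list remains.

A *run* is the sequence of answers produced by some $x$. There are finitely many runs. Consider a successful one, with accepted set $S$ and refused set $R$. In every list, $(i,l)$ precedes $(i,l+1)$. Hence, for some vector $a$ with $\sum_i a_i=N$ and some $B\subseteq\Omega$,
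$$S=\{(i,l):l\le a_i\},\qquad R=\{(i,a_i+1):i\in B\}.$$
A refusal occurs only while fewer than $N$ pairs have been accepted. So $S$ and $R$ are disjoint subsets of $U=\Omega\times\{1,\dots,N\}$. The vectors producing this run are exactly those with
$$x\ge a,\qquad x_i=a_i\ \text{ for all } i\in B. \tag{3.5}$$

*Step 2: the shelling.* Order the successful runs lexicographically, with acceptance before refusal. Write $S_\nu,R_\nu$ for the sets of the $\nu$-th run, and put $F_\nu=U\setminus S_\nu$. These sets have equal cardinality, and $R_\nu\subseteq F_\nu$.

Let $\mu<\nu$. At the first place where the two runs differ, they read the same pair. Run $\mu$ accepts it and run $\nu$ refuses it, so $S_\mu\cap R_\nu\ne\emptyset$. Thus $F_\mu\ne F_\nu$, and no set containing $R_\nu$ lies in $F_\mu$.

Conversely, suppose $\sigma\subseteq F_\nu$ and $R_\nu\not\subseteq\sigma$. Define
$$x_i=\min\{l:(i,l)\in\sigma\}-1,$$
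with $x_i=\infty$ if there is no such $l$. No pair of $\sigma$ is allowed by $x$. Since $\sigma$ misses $S_\nu$, we have $x\ge a$, where $a$ is the vector of run $\nu$. Hence $L(x)\supseteq L(a)\supseteq S_\nu$, and $x$ produces a successful run $\mu$.

Any pair $(i,a_i+1)\in R_\nu\setminus\sigma$ is allowed by $x$, so $\mu\ne\nu$. Every pair of $S_\nu$ is also allowed by $x$. At the first difference between the two runs, it must therefore be run $\nu$ that refuses, and so $\mu<\nu$. Finally $S_\mu$ misses $\sigma$, so $\sigma\subseteq F_\mu$. This proves (3.3).

*Step 3: the limit.* Let $x$ be a vector of non-negative integers. The first pair not allowed in the list of $P$ has $l/p_i=\lambda_P(x+\mathbf 1)>\lambda_P(x)$. So the number of pairs $(j,l)$ in $L(x)$ with a given $j$ lies between $\lfloor\pi_j(x)\rfloor$ and $\pi_j(x+\mathbf 1)$. Therefore
$$V(x)-n\le|L(x)|\le V(x+\mathbf 1). \tag{3.6}$$

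Fix $s>0$ and put $Z_i=\lfloor N\xi_i/s\rfloor$. These variables are independent, with $\Pr(Z_i\ge l)=e^{-ls/N}$. By (3.5), $Z$ produces run $\nu$ with probability $e^{-s}(1-e^{-s/N})^{|R_\nu|}$. Hence
$$\Pr(|L(Z)|\ge N)=e^{-s}\sum_{k=0}^{n}h_k\,(1-e^{-s/N})^k,$$
where $h_k$ depends on $N$ but not on $s$.

By (3.6), $|L(Z)|/N\to V(\xi)/s$ as $N\to\infty$. Since $V(\xi)$ has no atoms, Lemma 2 gives
$$\sum_{k=0}^n\frac{h_k}{N^k}\big(N(1-e^{-s/N})\big)^k\ \longrightarrow\ \sum_{k=0}^{n}t_k\frac{s^k}{k!}.$$
Apply this at $s=1,\dots,n+1$. The Vandermonde matrices on the left converge to an invertible matrix, so $h_k/N^k\to t_k/k!$ for each $k$. Dividing (3.4) by $N$ and passing to the limit gives (3.1). ∎

We note two consequences and one comparison.

1) *The sizes of the focal elements form an interval.* If no focal element has size $k\ge2$, then (3.2) forces $t_k\in\{0,1\}$. So the focal elements cannot have sizes on both sides of $k$.

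2) *Discounted probabilities cannot be approximated.* Let $Q\in\mathbb P_\Omega$ and $0<\varepsilon<1$. Let $bel_0$ have mass $(1-\varepsilon)Q(\{i\})$ on each $\{i\}$ and mass $\varepsilon$ on $\Omega$. For every $\mathcal P$ and every integer $k\ge2$ with $k^3\le n$,
$$\max_A|bel(A)-bel_0(A)|\ \ge\ \min(\varepsilon,1-\varepsilon)-\frac{2+\ln k}{k}. \tag{3.7}$$
The choices $\mathcal P=\{Q\}$ and $\mathcal P=\mathbb P_\Omega$ have errors at most $\varepsilon$ and $1-\varepsilon$. So as $n\to\infty$, no set improves on the better of these two trivial choices.

To prove (3.7), we compare plausibilities, which gives the same maximum. Suppose first that $t_k\le1-1/k$. Theorem 1 gives $t_j\le t_k^{\lfloor j/k\rfloor}$, so
$$\sum_i pl(\{i\})=\sum_{j\ge0}t_j\le k^2.$$
Some singleton then has $pl\le1/k$, whereas its value under $pl_0$ is at least $\varepsilon$.

Suppose instead that $t_k>1-1/k$. Let $A$ contain each outcome independently with probability $(\ln k)/k$. The mean of $pl(A)$ is at least $t_k(1-1/k)\ge1-2/k$. The mean of $pl_0(A)$ is at most $\varepsilon+(\ln k)/k$. This proves (3.7).

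3) *Hacking's frequency principle alone imposes no such constraint.* That principle, Smets' Requirement 1, asks only that the outcome attached to each $P$ have law $P$. Draw a non-empty set $A$ from any mass function. Put $f_i=i$ if $i\in A$, and $f_i=\min A$ otherwise. Attach the outcome $f_i$ to its own law $P_i$, and treat all other probability functions as in (2.1).

This is consistent. If $P_i=P_j$, the inclusions $\{f_j=i\}\subseteq\{f_i=i\}$ and $\{f_i=j\}\subseteq\{f_j=j\}$ are almost sure equalities, so $f_i=f_j$ almost surely. Since $\{f_1,\dots,f_n\}=A$, the set $\{P_1,\dots,P_n\}$ induces the given mass function. Theorem 1 thus comes from the shape of the partitions in (2.1), which Smets obtains from his Requirements 2 and 3.

## 4. SETS THAT APPROACH THE BOUND.

Put $g(x)=x/(1+x)$, with $g(\infty)=1$. For $1\le k\le n-1$, let
$$\varphi_k(\kappa)=\prod_{j=1}^k g\big((n-j)\kappa\big).$$
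This is an increasing bijection from $[0,\infty]$ onto $[0,1]$. Given target values $\tau_k\in[0,1]$, write $o_k=g^{-1}(\tau_k^{1/k})$ for the odds of $\tau_k^{1/k}$. In these terms, the necessary condition of Theorem 1 is $o_{k+1}\le o_k$.

**Theorem 2:**

(a) If $\infty\ge\kappa_1\ge\dots\ge\kappa_{n-1}\ge0$, some finite $\mathcal P$ has $t_k=\varphi_k(\kappa_k)$ for $1\le k\le n-1$.

(b) Some finite $\mathcal P$ has $t_k=\tau_k$ for $1\le k\le n-1$ whenever
$$o_{k+1}\le\Big(1-\frac{k}{n-1}\Big)o_k\qquad(1\le k\le n-2).$$

(c) Consider a law on the positive integers that gives probability $\tau_k$ to the values above $k$. It is a limit of laws of $|\Gamma|$, with the frame allowed to vary, if and only if $\tau_k^{1/k}$ is non-increasing.

*Proof.* (a) Let $\mathcal P$ contain the point mass at $n$. For each non-empty $J\subseteq\{1,\dots,n-1\}$, put $k=n-|J|$. Add to $\mathcal P$ the probability $P_J$ obtained by normalizing the weight 1 on $n$ and the weight $\kappa_k$ on each element of $J$. If $\kappa_k=\infty$, let $P_J$ be uniform on $J$.

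We always have $n\in\Gamma$. Let $\xi_{(1)}<\dots<\xi_{(n-1)}$ be the ordered values of $\xi_1,\dots,\xi_{n-1}$. Apart from $n$, the probability $P_J$ can select only the element $j\in J$ with the smallest $\xi_j$. It does so exactly when $\xi_j\le\kappa_k\xi_n$. Since $J$ omits $k-1$ elements, this $j$ has rank at most $k$, and it has rank $k$ for a suitable $J$.

The $\kappa_k$ are non-increasing, so the element of rank $k$ belongs to $\Gamma$ exactly when $\xi_{(k)}\le\kappa_k\xi_n$. These events decrease with $k$. Therefore
$$t_k=\Pr(\xi_{(k)}\le\kappa_k\xi_n)=\mathbb E\,e^{-\xi_{(k)}/\kappa_k}=\varphi_k(\kappa_k),$$
because $\xi_{(k)}$ is a sum of independent exponentials with rates $n-1,\dots,n-k$. The cases $\kappa_k=0$ and $\kappa_k=\infty$ are immediate.

(b) Put $\kappa_k=\varphi_k^{-1}(\tau_k)$. Comparing the product with its smallest and largest factors gives $(n-k)\kappa_k\le o_k\le(n-1)\kappa_k$. Hence
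$$\kappa_{k+1}\le\frac{o_{k+1}}{n-k-1}\le\frac{o_k}{n-1}\le\kappa_k,$$
and (a) applies.

(c) Necessity follows from Theorem 1. For sufficiency, apply (a) with $\kappa_k=o_k/n$. For each fixed $k$, we get $t_k\to g(o_k)^k=\tau_k$ as $n\to\infty$. ∎

By (b), a finitely supported law whose non-zero values $\tau_k^{1/k}$ decrease strictly is obtained exactly on every sufficiently large frame.

## 5. THE CASE WHERE $\mathcal P$ IS CONVEX.

This case includes all sets defined by lower and upper probabilities.

**Theorem 3:** If $\mathcal P$ is convex, then $t_k^2\ge t_{k-1}t_{k+1}$ for every $k\ge1$.

*Proof.* We may assume that $\mathcal P$ is regular. Let $C$ be the convex cone it generates. Then
$$\pi_j(x)=\max\{z_j:\ z\in C,\ z\le x\}.$$
So each $\pi_j$ is concave. Any $z\in C$ below $x$ is also below $\pi(x)$, and hence $\pi(\pi(x))=\pi(x)$. The set
$$K=\{x\in\mathbb P_\Omega:\ \pi(x)=x\}=\{x\in\mathbb P_\Omega:\ \pi(x)\ge x\}$$
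is compact and convex, and it contains $\mathcal P$.

For $s>0$, we claim that $\{V\ge s\}=sK+[0,\infty)^n$. If $V(x)\ge s$, then $x\ge s\,\pi(x)/V(x)\in sK$. Conversely, if $x\ge sy$ with $y\in K$, then $\pi(x)\ge sy$, so $V(x)\ge s$.

Put $d=n-1$, and normalize the $d$-dimensional volume so that $\mathbb P_\Omega$ has volume 1. By the theorems of Minkowski and Alexandrov–Fenchel (Schneider 2014, sections 5.1 and 7.3),
$$\operatorname{vol}(sK+w\mathbb P_\Omega)=\sum_{k=0}^d\binom dk v_k\,s^kw^{d-k}\qquad(s,w\ge0),$$
where the mixed volumes satisfy $v_k^2\ge v_{k-1}v_{k+1}$ for $0<k<d$.

The section of $sK+[0,\infty)^n$ by the hyperplane $\sum_i x_i=s+w$ is $sK+w\mathbb P_\Omega$. Thus
$$\Pr(V(\xi)\ge s)=\frac1{d!}\int_0^\infty e^{-s-w}\operatorname{vol}(sK+w\mathbb P_\Omega)\,dw=e^{-s}\sum_{k=0}^d v_k\frac{s^k}{k!}.$$
Comparison with (2.2) gives $t_k=v_k$. For $k\ge d$ the inequality is trivial. ∎

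1) The proof identifies the $t_k$ geometrically. For regular convex $\mathcal P$, they are the mixed volumes of the simplex and of $K$, which is the tropical convex hull of $\mathcal P$ (Develin and Sturmfels 2004) in multiplicative coordinates. These are ordinary mixed volumes, unlike the tropical volumes of Loho and Schymura (2019).

2) Suppose You know only that $p_n\ge1/(1+\kappa)$, where $0\le\kappa\le\infty$. This convex set gives
$$\Gamma=\{n\}\cup\{j:\xi_j\le\kappa\xi_n\},\qquad t_k=\varphi_k(\kappa). \tag{5.1}$$
With $\kappa=o/n$, we get $t_k\to g(o)^k$. So the inequalities of Theorems 1 and 3 all become equalities in the limit.

3) Convexity cannot be dropped. Apply Theorem 2(a) with $n=4$ and $(\kappa_1,\kappa_2,\kappa_3)=(\infty,\frac1{10},\frac1{10})$. Then
$$(t_1,t_2,t_3)=\Big(1,\frac1{26},\frac1{286}\Big),$$
and $t_2^2<t_1t_3$. Adding outcomes of probability zero extends the example to every $n\ge4$.

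## 6. SINGLETONS AND THE CASE $|\Omega|=3$.

Put $b=\sum_i bel(\{i\})=1-t_1$. Summing the bounds $t_k\le t_1^k$ gives $b\sum_i pl(\{i\})\le1$. On a fixed frame, this inequality has the following sharp form.

**Theorem 4:** For every non-empty $\mathcal P$,
$$\sum_i pl(\{i\})\le\frac{n-b}{1+(n-2)b}. \tag{6.1}$$
For each $n\ge2$ and $b\in[0,1]$, equality holds for some convex $\mathcal P$. When $n=3$, a pair $(t_1,t_2)\in[0,1]^2$ is induced by some $\mathcal P$ if and only if
$$t_2\le\frac{t_1^2}{2-t_1}, \tag{6.2}$$
and $\mathcal P$ can then be chosen convex.

*Proof.* We adapt the variational proof of Lehman's series–parallel inequality (Anderson and Duffin 1969). Assume that $\mathcal P$ is regular, and put $c_{ij}=\max_{P\in\mathcal P}p_j/p_i$, so that $c_{ii}=1$.

We have $\Gamma=\{i\}$ exactly when $\xi_j>c_{ij}\xi_i$ for all $j\ne i$. This gives the formula of Dombry, Ribatet and Stoev,
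$$bel(\{i\})=\Big(\sum_j c_{ij}\Big)^{-1}.$$
If $j\in\Gamma$, then $\xi_j\le c_{ij}\xi_i$ for all $i$. For any numbers $w_{ij}$ with $\sum_i w_{ij}=1$, the Cauchy–Schwarz inequality therefore gives
$$pl(\{j\})\le\Big(\sum_i c_{ij}^{-1}\Big)^{-1}\le\sum_i c_{ij}w_{ij}^2.$$
Choose $w_{ij}=(1-\theta)\,bel(\{i\})/b+\theta\delta_{ij}$ and sum over $j$:
$$\sum_j pl(\{j\})\le\frac{(1-\theta)^2}{b}+2\theta(1-\theta)+n\theta^2.$$
At $\theta=(1-b)/(1+(n-2)b)$, the right side equals $1+(n-1)\theta$. This is (6.1).

For the set in (5.1), we have $b=1/(1+(n-1)\kappa)$, which gives $\theta=g(\kappa)$. Its singleton plausibilities sum to $1+(n-1)g(\kappa)$, so equality holds.

When $n=3$, the left side of (6.1) is $1+t_1+t_2$, and (6.1) becomes (6.2). For the converse, take the convex set
$$\mathcal P=\{P:\ p_1\le\alpha p_3,\ p_2\le\beta p_3\},$$
where $\alpha,\beta\in[0,\infty]$ and an infinite value means that the constraint is absent. Here $3\in\Gamma$ always. Also $1\in\Gamma$ exactly when $\xi_1\le\alpha\xi_3$, and $2\in\Gamma$ exactly when $\xi_2\le\beta\xi_3$. Hence
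$$t_1=g(\alpha+\beta),\qquad t_2=g(\alpha)+g(\beta)-g(\alpha+\beta).$$
Keep $\alpha+\beta$ fixed and finite, and move from $\beta=0$ to $\beta=\alpha$. Then $t_2$ passes continuously from $0$ to $t_1^2/(2-t_1)$. For $t_1=1$, take $\alpha=\infty$, so that $t_2=g(\beta)$ covers $[0,1]$. ∎

With $t_1=1/2$, (6.2) gives the value $1/6$ quoted in section 1.

## 7. CONCLUSIONS.

1) Smets showed that the belief induced by a set of probabilities may differ from its lower probability. By Theorem 1, from three outcomes on, some ordinary belief functions are induced by no set at all. By (3.7), they can remain far from every induced belief on large frames. Theorem 2 shows that the bounds on the sizes cannot be tightened uniformly in the frame.

2) Smets expected no new phenomenon beyond three outcomes, but one appears at four. On three outcomes, convex sets produce every attainable distribution of sizes. On four or more, they do not.

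3) Our characterizations concern the sizes of the focal elements, not the whole mass function. For a fixed $n\ge4$, a gap also remains between the necessary conditions of Theorems 1 and 4 and the sufficient condition of Theorem 2(a). For $n=3$, Theorem 4 shows that Theorem 2(a) gives all attainable sequences. We do not know whether this holds for every $n$.
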